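# Jarzynski Reweighting under Training Feedback: a Dirichlet Law for the Weights and the Role of the Transition Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-Based Models (EBMs) can be trained with a population of Jarzynski-weighted walkers. The identity behind the method takes the parameter path as given, whereas in training this path is computed from the walkers themselves. We determine what this feedback does to the weights over arbitrarily long runs, and find that it prevents their collapse without any resampling. For a small learning rate and a nearly reversible mixing kernel, the long-run law of the $n$ normalized weights is Dirichlet$(\lambda/n,\dots,\lambda/n)$. Here $\lambda$ is the learning rate times the trace of the Fisher information, divided by the entropy production of the kernel. No convexity is required. We work out the consequences for the Unadjusted Langevin Algorithm and for Restricted Boltzmann Machines. The same feedback makes the estimated partition function exponentially too small. It can also drive an exactly fitted model to mode collapse while the effective sample size stays almost maximal.

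## 1 Introduction

Training an EBM requires expectations under a distribution that changes at every gradient step. Jarzynski reweighting [2] supplies them by attaching an importance weight to each sampling chain, or walker. Carbone [1] formulated the method for general transition kernels and stressed that its usefulness depends on how the kernel affects the weights.

The identity in [1] concerns a prescribed parameter path, for which weights are expected to concentrate eventually on a single walker. Training closes a loop: the weighted walkers determine the gradient, and the gradient step changes their weights. We ask: **what is the long-run distribution of the weights when a finite population drives its own training?**

The answer comes from a competition between two effects. Irreversibility of the kernel makes the log-weights diffuse apart. A gradient step, on the other hand, raises the energy at each walker in proportion to its weight, and the Jarzynski rule subtracts this rise from its log-weight. Heavy walkers therefore lose weight faster than light ones.

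**Main contributions.** Let $\gamma$ be the learning rate, $I$ the trace of the Fisher information and $\sigma$ the entropy production of the kernel per step. The following results hold as $\gamma\to0$.

- **The Dirichlet law.** Over any run much longer than $1/\gamma$ steps, the weights follow the symmetric Dirichlet law of total concentration $\lambda=\gamma I/\sigma$. The harmonic mean of the effective sample size is $n(1+\lambda)/(n+\lambda)$. The estimated log-partition function drifts below the true one by $\sigma+\gamma I/n$ per step.
- **Langevin kernels.** With step size $h$, we obtain $\lambda=6\gamma I/(h^3\,\mathbb E|\nabla^3U|^2)$.
- **Restricted Boltzmann Machines (RBMs).** Updating a randomly chosen layer gives effective sample size $n$. The alternating sweep, weighted as in [1], gives effective sample size $1$ whenever the couplings are nonzero.
- **Separated modes.** If walkers cannot change mode, the feedback can make the model lose a mode, even from a perfect initialization.

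**Related works.** The weights originate in Jarzynski's equality [5] and annealed importance sampling [6]. Their degeneracy for prescribed targets is classical [7], and time-uniform stability is usually obtained through resampling [8]. Adaptive sequential Monte Carlo is analyzed in [9] for a fixed number of steps and a growing population.

For Jarzynski-based training, the error bounds of [3] assume a time-uniform bound on the normalized second moment of the weights. The closest work is [4], which treats general kernels. It proves convergence of the infinite-population recursion and studies the effective sample size over one step, but leaves the finite population with feedback to future work. Our results concern that system, with no upper limit on the horizon and no assumption on the spread of the weights.

Several ingredients are known separately. Feedback modifies Jarzynski's equality [10], and learning repels persistent chains from their current positions [11]. The entropy production of Euler–Maruyama schemes is studied in [12], and expansions of the Langevin Metropolis ratio appear in [13]. Our limiting diffusion is a stochastic replicator equation, for which Dirichlet invariant laws are known [14]. It is also a smooth relative of the rank-based models of [15]. What is new here is that Jarzynski weights obey this equation during training. The proof uses averaging through occupation measures, in the spirit of [16].

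## 2 Energy-Based Models

**Setup, notations, and assumptions.** The state space $S$ is $\mathbb R^d$ or a finite set. In the finite case, integrals are sums and we put $|x|=0$. The parameter $\theta$ ranges over a closed ball $\Theta$, and
$$
\rho_\theta=Z_\theta^{-1}e^{-U_\theta},\qquad Z_\theta=\int_S e^{-U_\theta(x)}dx<\infty,\qquad T_\theta=\partial_\theta U_\theta .
$$
We write $\mathbb E_\theta$ for expectation under $\rho_\theta$. We assume that $U_\theta$ is smooth in $\theta$, that each of its $\theta$-derivatives is bounded on $\Theta\times S$, and that
$$
I(\theta):=\mathbb E_\theta|T_\theta-\mathbb E_\theta T_\theta|^2>0\qquad\text{on }\Theta .
$$

**Cross-entropy minimization.** The objective and its gradient are
$$
H(\theta)=\log Z_\theta+R(\theta),\qquad \partial_\theta H=\partial_\theta R-\mathbb E_\theta T_\theta ,
$$
where $R$ is a known smooth function. For a fully visible model, $R$ is the data average of $U_\theta$. For an RBM, it is the data average of the free energy of the visible layer. It may also include a penalty.

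## 3 Preliminaries: Jarzynski reweighting

Let $\pi_\theta(x,y)$ be a transition density from $x$ to $y$, and put $J_\theta(x,y)=e^{-U_\theta(x)}\pi_\theta(x,y)$. Each of $n\ge2$ walkers evolves by
$$
X^i_{k+1}\sim\pi_{\theta_k}(X^i_k,\cdot),\qquad
A^i_{k+1}=A^i_k+\log\frac{J_{\theta_{k+1}}(X^i_{k+1},X^i_k)}{J_{\theta_k}(X^i_k,X^i_{k+1})},\qquad A_0^i=0. \tag{1}
$$
The $n$ moves are independent given the history $\mathcal F_k$. These are the weights used in the proof of [1, Proposition 1]. That result gives $\mathbb E\,e^{A_k^i}=Z_{\theta_k}/Z_{\theta_0}$ when the protocol $(\theta_k)$ is deterministic and $X_0^i\sim\rho_{\theta_0}$.

Let $w_i(a)=e^{a_i}/\sum_je^{a_j}$ and $w_k^i=w_i(A_k)$. We close the loop as in [2], without resampling:
$$
\theta_{k+1}=\theta_k+\gamma g_k,\qquad g_k=\sum_i w_k^i\,T_{\theta_k}(X_k^i)-\partial_\theta R(\theta_k). \tag{2}
$$
The iterates are assumed to remain in $\Theta$. If $T_\theta$ is bounded on the whole parameter space, weight decay ensures this for a large enough ball. We study
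$$
Q_k=\sum_i(w_k^i)^2,\qquad \hat Z_k=\frac{Z_{\theta_0}}n\sum_i e^{A_k^i}.
$$
Thus $1/Q_k$ is the effective sample size, and $\hat Z_k$ is the estimate of $Z_{\theta_k}$.

Unless stated otherwise, $n$ and $\theta_0$ are fixed and $\gamma\to0$. The kernel may depend on $\gamma$, while constants depend on neither $\gamma$ nor $k$. For a function $f_\theta(x,y)$, we write $f=O(\epsilon)$ if, for some $C$ and $q$,
$$
\int|f_{\theta'}(x,y)|^4\,\pi_\theta(x,y)\,dy\le C\epsilon^4(1+|x|)^q\qquad\text{for all }\theta,\theta',x.
$$
We write $f=o(\epsilon)$ if $f=O(\epsilon')$ with $\epsilon'/\epsilon\to0$. The failure of detailed balance is measured by
$$
r_\theta(x,y)=\log\frac{J_\theta(y,x)}{J_\theta(x,y)} .
$$

**Definition 1.** Fix sets $S^1,\dots,S^n\subseteq S$ of positive measure, and let $\rho^i_\theta=\rho_\theta(\,\cdot\mid S^i)$. The dynamics is *admissible with dissipation* $\varsigma(\theta)$ if the following conditions hold.

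**(K1) Regularity.** The set $\{\pi_\theta>0\}$ is symmetric and independent of $\theta$. On it, $\log\pi_\theta$ is $C^2$ in $\theta$, with first and second derivatives $O(1)$, and $\int\partial_\theta\pi_\theta(x,y)\,dy=0$. Each moment of $X_k^i$ and of $\rho^i_\theta$ is bounded uniformly in $k$, $\theta$ and small $\gamma$.

**(K2) Mixing is faster than learning.** There are integers $\tau\ge1$ with $\gamma\tau\to0$ such that
$$
\sup_k\ \mathbb E\,\big\|\mathrm{Law}(X^1_{k+\tau},\dots,X^n_{k+\tau}\mid\mathcal F_k)-\rho^1_{\theta_k}\otimes\dots\otimes\rho^n_{\theta_k}\big\|_{TV}\to0 .
$$

**(K3) Near reversibility.** We can write $r_\theta(x,y)=\phi_\theta(y)-\phi_\theta(x)+\tilde r_\theta(x,y)$. The functions $\phi_\theta$ and $\partial_\theta\phi_\theta$, evaluated at $x$ or $y$, are $o(1)$, as is $\partial_\theta r_\theta$. Moreover,
$$
\tilde r=O(\sqrt\gamma),\qquad \int\tilde r_\theta\,\pi_\theta\,dy=\gamma\beta_\theta(x)+o(\gamma),\qquad \int\tilde r_\theta^{\,2}\,\pi_\theta\,dy=\gamma\alpha_\theta(x)+o(\gamma).
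$$
Here $\alpha,\beta$ do not depend on $\gamma$, they and their first $\theta$-derivatives are $O(1)$, and for every $i$,
$$
\int\alpha_\theta\,\rho_\theta^i=2\varsigma(\theta),\qquad\int\beta_\theta\,\rho_\theta^i=-\varsigma(\theta).
$$

We call the dynamics *ergodic* if every $S^i$ equals $S$.

The terms in $\phi$ telescope along a trajectory, so $\sigma=\gamma\varsigma$ represents the entropy production per step, up to $o(\gamma)$. We verify the definition for concrete kernels in Sections 4.2–4.4.

## 4 Main results

We first derive the effective equation for the weights and their long-run law. We then turn to the two families of kernels considered in [1], and finally to separated modes.

### 4.1 The Dirichlet law

Put $\tilde A_k^i=A_k^i-\phi_{\theta_k}(X_k^i)$ and $Y_k=(\theta_k,\tilde A_k)$. By (K1) and (K3),
$$
\sup_k\mathbb E|\tilde A_k-A_k|\to0. \tag{3}
$$
Let $m^i(\theta)$ and $I^i(\theta)$ be the mean of $T_\theta$ and the trace of its covariance under $\rho^i_\theta$. A *test function* is a smooth function $F(\theta,A)$ on $\Theta\times\mathbb R^n$ whose derivatives of orders one to three are bounded. With $\partial_i=\partial/\partial A_i$, define
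$$
\mathcal LF=\bar g\cdot\partial_\theta F+\sum_i\Big[\varsigma\,\partial_i^2F-\big(\varsigma+\bar g\cdot m^i+I^i\,w_i(A)\big)\partial_iF\Big],\qquad
\bar g=\sum_jw_j(A)\,m^j-\partial_\theta R. \tag{4}
$$

**Lemma 1.** *Suppose that the dynamics is admissible, and let $F$ be a test function. Then*
$$
F(Y_\ell)-F(Y_0)-\gamma\sum_{k<\ell}\mathcal LF(Y_k)=M_\ell+\mathcal E_\ell ,
$$
*where $M$ is a martingale and, for some $\delta_\gamma\to0$ and every $K$,*
$$
\mathbb EM_K^2\le C\gamma K,\qquad \mathbb E\max_{\ell\le K}|\mathcal E_\ell|\le\delta_\gamma(1+\gamma K).
$$
*The linear interpolations of $Y_k$ at times $t=\gamma k$ are tight. Every limit solves the martingale problem for $\mathcal L$ started at $(\theta_0,0)$.*

*Proof.* **One step.** Write $\theta=\theta_k$, $x_i=X_k^i$ and $y_i=X_{k+1}^i$. The vector $g_k$ is bounded and $\mathcal F_k$-measurable. Since $\log J_{\theta'}(y,x)=r_{\theta'}(x,y)+\log J_{\theta'}(x,y)$, Taylor expansion of (1) in the parameter gives
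$$
\Delta_i:=\tilde A^i_{k+1}-\tilde A^i_k=\tilde r_\theta(x_i,y_i)+\gamma g_k\cdot\big(\partial_\theta\log\pi_\theta(x_i,y_i)-T_\theta(x_i)\big)+o(\gamma).
$$
The term $\partial_\theta\log\pi_\theta$ has conditional mean zero, and the $\Delta_i$ are conditionally independent. Hence
$$
\mathbb E[\Delta_i\mid\mathcal F_k]=\gamma\big(\beta_\theta(x_i)-g_k\cdot T_\theta(x_i)\big)+o(\gamma),\qquad
\mathbb E[\Delta_i\Delta_j\mid\mathcal F_k]=\gamma\,\alpha_\theta(x_i)\mathbf 1_{i=j}+o(\gamma),
$$
and $\Delta_i=O(\sqrt\gamma)$. By (K1), all polynomial factors in the $x_i$ have bounded moments. Burkholder's inequality therefore gives
$$
\mathbb E|Y_{k+j}-Y_k|^4\le C(\gamma j)^2\qquad\text{for }\gamma j\le1. \tag{5}
$$

Expand $F$ to second order, and use (3) to replace $w(A_k)$ by $w(\tilde A_k)$. In $L^1$, uniformly in $k$,
$$
\mathbb E[F(Y_{k+1})-F(Y_k)\mid\mathcal F_k]=\gamma\,\mathcal G(Y_k,X_k)+o(\gamma), \tag{6}
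$$
where, with $g=\sum_jw_j(A)T_\theta(x_j)-\partial_\theta R$,
$$
\mathcal G(\theta,A,x)=g\cdot\partial_\theta F+\sum_i\Big[\big(\beta_\theta(x_i)-g\cdot T_\theta(x_i)\big)\partial_iF+\tfrac12\alpha_\theta(x_i)\,\partial_i^2F\Big].
$$
Let $M$ be the martingale part of $F(Y_\ell)$. Its increments have second moment at most $C\gamma$.

**The feedback term.** Suppose the $x_j$ are independent with laws $\rho_\theta^j$. Only the summand $j=i$ of $g$ is correlated with $T_\theta(x_i)$, so
$$
\mathbb E\,[\,g\cdot T_\theta(x_i)\,]=\bar g\cdot m^i+I^i\,w_i(A).
$$
Thus the average of $\mathcal G$ under $\bigotimes_j\rho_\theta^j$ is exactly $\mathcal LF$.

**Averaging.** Put $G_k=\mathcal G(Y_k,X_k)$ and $G'_k=\mathcal G(Y_k,X_{k+\tau})$. Both $\mathcal G$ and its Lipschitz constant in $(\theta,A)$ are bounded by a polynomial in $|x|$. By (5) and Cauchy–Schwarz,
$$
\sup_k\mathbb E|G_{k+\tau}-G'_k|\to0.
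$$
By (K2), the moment bounds and Cauchy–Schwarz,
$$
\sup_k\mathbb E\big|\mathbb E[G'_k\mid\mathcal F_k]-\mathcal LF(Y_k)\big|\to0.
$$
The variables $D_k=G'_k-\mathbb E[G'_k\mid\mathcal F_k]$ are bounded in $L^2$. They are martingale differences along each residue class modulo $\tau$. Applying Doob's inequality in each class gives
$$
\mathbb E\max_{\ell\le K}\Big|\gamma\sum_{k<\ell}D_k\Big|\le C\gamma\tau\sqrt{K/\tau+1}=o(1)(1+\gamma K).
$$
Finally, for every $\ell\le K$,
$$
\Big|\gamma\sum_{k<\ell}(G_{k+\tau}-G_k)\Big|\le2\gamma\sqrt\tau\,\Big(\sum_{k<K+\tau}G_k^2\Big)^{1/2},
$$
and the expectation of the right side obeys the same bound. Summing (6) and using these four estimates proves the bound on $\mathcal E$.

Tightness follows from (5). On bounded time intervals $\mathcal E$ vanishes and $M$ is bounded in $L^2$, so the martingale property passes to the limit. ∎

In the ergodic case, $\bar g=-\partial_\theta H$ and $m^i=-\partial_\theta\log Z_\theta$. We then change variables to $a_i=A_i-\log(Z_\theta/Z_{\theta_0})$, which preserves both the normalized weights and the class of test functions. The operator (4) becomes the generator of
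$$
\dot\theta=-\partial_\theta H(\theta),\qquad da_i=-\big(\varsigma(\theta)+I(\theta)\,w_i(a)\big)dt+\sqrt{2\varsigma(\theta)}\,dB_i, \tag{7}
$$
with independent Brownian motions $B_i$. The path $\theta(t)$ is deterministic and the drift of $a$ is Lipschitz. The solution is therefore unique, and it is the limit in Lemma 1.

The term $Iw_i$ is the whole effect of the feedback. Without it, the $a_i$ would be independent Brownian motions with a common drift, and for constant $\varsigma>0$ one weight would dominate.

For $0<\lambda<\infty$, let $\mathsf D_\lambda$ be the Dirichlet$(\lambda/n,\dots,\lambda/n)$ law. Let $\mathsf D_\infty$ be the point mass at $(1/n,\dots,1/n)$. Define
$$
\lambda(\theta)=I(\theta)/\varsigma(\theta)\in(0,\infty].
$$

**Proposition 1 (Dirichlet law).** *Suppose that the dynamics is admissible and ergodic. Let $\gamma\to0$ and $\gamma K\to\infty$, with no other relation between $\gamma$ and $K$. Then, for every continuous $f$ on the closed simplex, the following limits hold in $L^1$:*
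$$
\frac1K\sum_{k<K}\Big[f(w_k)-\int f\,d\mathsf D_{\lambda(\theta_k)}\Big]\to0,\qquad\frac1K\sum_{k<K}|\partial_\theta H(\theta_k)|^2\to0, \tag{8}
$$
$$
\frac1{\gamma K}\log\frac{\hat Z_K}{Z_{\theta_K}}+\frac1K\sum_{k<K}\Big[\varsigma(\theta_k)+\frac{I(\theta_k)}n\Big]\to0. \tag{9}
$$
*In particular, if $H$ has a single critical point $\theta_*$ in $\Theta$, then with $\lambda,\varsigma,I$ evaluated at $\theta_*$,*
$$
\frac1K\sum_{k<K}Q_k\to\frac1n+\frac{1-1/n}{1+\lambda},\qquad\frac1{\gamma K}\log\frac{\hat Z_K}{Z_{\theta_K}}\to-\varsigma-\frac In. \tag{10}
$$

*Proof.* Let $E=\{u\in\mathbb R^n:\sum_iu_i=0\}$, and let $u_k$ be the orthogonal projection of $\tilde A_k$ onto $E$. Put $V(u)=\log\sum_ie^{u_i}$. Its gradient on $E$ has coordinates $w_i(u)-1/n$. On functions of $(\theta,u)$, the generator of (7) is
$$
\mathcal L=-\partial_\theta H\cdot\partial_\theta+\mathcal L_\theta,\qquad\mathcal L_\theta=\varsigma(\theta)\Delta_E-I(\theta)\,\nabla V\cdot\nabla .
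$$
Let $\Lambda=K^{-1}\sum_{k<K}\delta_{(\theta_k,u_k)}$. For every test function, Lemma 1 gives
$$
\frac1K\sum_{k<K}\mathcal LF(Y_k)-\frac{F(Y_K)-F(Y_0)}{\gamma K}\to0\qquad\text{in }L^1. \tag{11}
$$

**The log-weights do not separate.** For $u\in E$ we have $|u|\le n\max_iu_i$. By convexity,
$$
u\cdot\nabla V(u)\ge V(u)-V(0)\ge|u|/n-\log n.
$$
Choose a smooth convex $\psi$ that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. For $L\ge2n\log n$, the test function $F_L(u)=L\,\psi(|u|/L)$ satisfies
$$
\mathcal LF_L\le\frac CL-c\,\mathbf 1_{\{|u|\ge2L\}},\qquad c=\frac{\min_\Theta I}{2n},
$$
with $C$ independent of $L$. Now $F_L\ge0$, and $\mathbb EF_L(Y_0)\to0$ by (3). Hence (11) implies
$$
\limsup\ \mathbb E\,\Lambda\{|u|\ge2L\}\le C/(cL).
$$
The random measures $\Lambda$ are therefore tight. Consider a subsequence along which they converge in law to a random probability measure $\Lambda_\infty$ on $\Theta\times E$.

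**Identification of the limit.** Taking $F=H$ in (11) proves the second limit in (8). It also shows that, almost surely, $\partial_\theta H=0$ on the support of $\Lambda_\infty$.

Next take $F=\chi(\theta)\varphi(u)$, with $\chi$ a polynomial and $\varphi\in C_c^\infty(E)$. We obtain $\int\chi\,\mathcal L_\theta\varphi\,d\Lambda_\infty=0$ almost surely. Use countable dense families of $\chi$ and $\varphi$, and disintegrate $\Lambda_\infty$ with respect to $\theta$. Almost every conditional law $\nu_\theta$ then satisfies
$$
\int\mathcal L_\theta\varphi\,d\nu_\theta=0\qquad\text{for all }\varphi\in C_c^\infty(E).
$$
By Echeverría's theorem [17, Theorem 4.9.17], a probability measure with this property is invariant for the process generated by $\mathcal L_\theta$.

If $\varsigma(\theta)=0$, this process is a gradient flow of $V$. The function $V$ is strictly convex and coercive on $E$, with minimum at $0$. All trajectories tend to $0$, so $\nu_\theta=\delta_0$.

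If $\varsigma(\theta)>0$, it is a nondegenerate gradient diffusion, whose unique invariant probability is proportional to $e^{-\lambda(\theta)V}du$. On $E$ we have $e^{-nV}=\prod_iw_i$. The map $u\mapsto w(u)$ sends $du$ to a constant multiple of $\prod_iw_i^{-1}dw$. Thus $w$ has density proportional to $\prod_iw_i^{\lambda(\theta)/n-1}$.

In both cases the conditional law of $w$ is $\mathsf D_{\lambda(\theta)}$. This law depends continuously on $\theta$, and the subsequence was arbitrary. Consequently, for every continuous function $\Phi$ on the product of $\Theta$ and the closed simplex,
$$
\int\Big[\Phi(\theta,w(u))-\int\Phi(\theta,\cdot)\,d\mathsf D_{\lambda(\theta)}\Big]d\Lambda\to0\qquad\text{in }L^1. \tag{12}
$$
Together with (3), this proves the first limit in (8).

**The partition function.** Take $F=\log(n^{-1}\sum_ie^{a_i})$. By (3), $F(Y_K)$ differs from $\log(\hat Z_K/Z_{\theta_K})$ by $o(1)$ in $L^1$, and $F(Y_0)\to0$ in $L^1$. With $Q=\sum_iw_i^2$,
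$$
\mathcal LF=\varsigma(1-Q)-\varsigma-IQ=-(\varsigma+I)Q. \tag{13}
$$
The second moments of the Dirichlet law give
$$
\int Q\,d\mathsf D_\lambda=\frac1n+\frac{1-1/n}{1+\lambda}=\frac{\varsigma+I/n}{\varsigma+I}.
$$
Equations (11)–(13) now give (9). If the critical point is unique, (8) forces the empirical law of $\theta_k$ to concentrate there, and (10) follows. ∎

Since $K$ may grow arbitrarily fast, the proposition includes the order of limits in which $K\to\infty$ first and $\gamma\to0$ afterwards.

### 4.2 Unadjusted Langevin Algorithm

Let $S=\mathbb R^d$ and $\pi_\theta(x,\cdot)=N(x-h\nabla U_\theta(x),\,2h\,\mathrm{Id})$. Assume that $U$ is smooth in $(\theta,x)$, that all its partial derivatives of positive order other than $\nabla U$ are bounded, and that
$$
x\cdot\nabla U_\theta(x)\ge c|x|^2-C\qquad\text{for some }c>0.
$$
Assume also that the initial law of the walkers is fixed and has all moments. The norm of a tensor is the Euclidean norm of its entries.

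**Proposition 2.** *Let $h\to0$, $\gamma/h\to0$ and $h^3/\gamma\to\kappa\in[0,\infty)$. Then the dynamics is admissible and ergodic, with $\varsigma(\theta)=\frac\kappa6\,\mathbb E_\theta|\nabla^3U_\theta|^2$. Hence Proposition 1 holds with*
$$
\lambda(\theta)=\lim\ \frac{6\,\gamma\,I(\theta)}{h^3\;\mathbb E_\theta|\nabla^3U_\theta|^2}.
$$

*Proof.* **(K1).** Fix an integer $q\ge1$. For small $h$, dissipativity and the linear growth of $\nabla U$ give
$$
\mathbb E\big[|X^i_{k+1}|^{2q}\mid\mathcal F_k\big]\le(1-c_qh)|X^i_k|^{2q}+C_qh.
$$
This bounds the moments of the walkers, while $\rho_\theta$ has uniformly Gaussian tails. The other requirements follow from $\log\pi_\theta=-|y-x+h\nabla U_\theta(x)|^2/(4h)+\text{const}$.

**(K2).** Fix $L>0$ and take $\tau=\lceil L/h\rceil$. Conditionally on $\mathcal F_k$, we make three comparisons.

1. Freeze the parameter at $\theta_k$ for $\tau$ steps. The true parameter moves by at most $C\gamma\tau$. By the chain rule, the relative entropy between the true and frozen path laws is at most $Ch\tau(\gamma\tau)^2$, which tends to zero.
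2. The frozen walkers are independent. By Girsanov's theorem, the relative entropy between each of them and the Langevin diffusion at time $h\tau$ is at most $C_Lh(1+|X_k^i|^2)$.
3. At that time, the diffusion is within $Ce^{-cL}(1+|X_k^i|^2)$ of $\rho_{\theta_k}$ in total variation. This is the geometric ergodicity of dissipative Langevin diffusions [18]. The drift and minorization constants are uniform on $\Theta$.

By Pinsker's inequality, the upper limit of the quantity in (K2) is at most $Ce^{-cL}$. Letting $L\to\infty$ sufficiently slowly proves (K2), with $\gamma\tau\to0$.

**(K3).** We omit $\theta$ and write $\delta=y-x$. Direct calculation gives
$$
r=U(x)-U(y)+\tfrac12\delta\cdot\big(\nabla U(x)+\nabla U(y)\big)+\tfrac h4\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big).
$$
Choose $\phi=\frac h2\Delta U-\frac h4|\nabla U|^2$. Then
$$
\tilde r=U(x)-U(y)+\tfrac12\delta\cdot\big(\nabla U(x)+\nabla U(y)\big)-\tfrac h2\big(\Delta U(y)-\Delta U(x)\big).
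$$
The error bound for the trapezoidal rule gives $|\tilde r|+|\partial_\theta\tilde r|\le C(|\delta|^3+h|\delta|)$. Thus $\tilde r=O(h^{3/2})=O(\sqrt\gamma)$, while $\phi$, $\partial_\theta\phi$ and $\partial_\theta r$ are $O(h)$.

Substitute $\delta=\sqrt{2h}\,\xi-h\nabla U(x)$, with $\xi$ standard normal, and expand in $\sqrt h$:
$$
\tilde r=h^{3/2}c_3+h^2c_4+h^{5/2}c_5+h^3c_6+O(h^{7/2}).
$$
The coefficients, their $\theta$-derivatives and the constant in the remainder are polynomially bounded in $(x,\xi)$. The first two coefficients are
$$
c_3=\tfrac{\sqrt2}6\big(\nabla^3U[\xi,\xi,\xi]-3\,\xi\cdot\nabla\Delta U\big),
$$
$$
c_4=\tfrac16\nabla^4U[\xi,\xi,\xi,\xi]-\tfrac12\nabla^2\Delta U[\xi,\xi]-\tfrac12\nabla^3U[\xi,\xi,\nabla U]+\tfrac12\nabla U\cdot\nabla\Delta U .
$$
Both $c_3$ and $c_5$ are odd in $\xi$. Wick's formula gives $\mathbb E_\xi c_4=0$ and $\mathbb E_\xi c_3^2=\frac13|\nabla^3U|^2$. The expansions in (K3) therefore hold with
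$$
\alpha=\tfrac\kappa3|\nabla^3U|^2,\qquad\beta=\kappa\,\mathbb E_\xi c_6.
$$

It remains to show that $\mathbb E_\theta\beta=-\frac12\mathbb E_\theta\alpha$. For small $h$, the function $\rho e^{-\phi}$ has Gaussian tails uniformly in $h$. Let $\Gamma(x,y)$ be the probability density proportional to $\rho(x)e^{-\phi(x)}\pi(x,y)$. Then $e^{\tilde r}=\Gamma(y,x)/\Gamma(x,y)$, and so
$$
\Gamma(x,y)\big(1+\tanh(\tilde r/2)\big)=\frac{2\,\Gamma(x,y)\Gamma(y,x)}{\Gamma(x,y)+\Gamma(y,x)} .
$$
This function is symmetric in $(x,y)$, whereas $\tilde r$ is antisymmetric. Hence $\mathbb E_\Gamma[\tilde r+\tilde r\tanh(\tilde r/2)]=0$. Since $|s\tanh(s/2)-s^2/2|\le s^4/24$, we get $\mathbb E_\Gamma[\tilde r+\tilde r^2/2]=O(h^6)$. Dividing by $h^3$ and letting $h\to0$ gives $\mathbb E_\theta\mathbb E_\xi[c_6+c_3^2/2]=0$, as required. ∎

In this regime, *lowering* the learning rate at a given step size lowers the long-run effective sample size. Its harmonic mean is at most $1+\lambda$ for every population size. When $h^3\ll\gamma\ll h$, it equals $n$.

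### 4.3 Restricted Boltzmann Machines

Consider the Bernoulli RBM with state $x=(\mathsf v,\mathsf h)$ and energy
$$
U_\theta=-b\cdot\mathsf v-c\cdot\mathsf h-\mathsf v^{\top}W\mathsf h,\qquad\theta=(b,c,W).
$$
We write $|W|$ for the largest absolute value of an entry of $W$.

**Definition 2.** The *random-layer kernel* chooses one of the two layers by a fair coin and resamples it given the other. The *sweep kernel* of [1] is $\pi_\theta\big((\mathsf v,\mathsf h),(\mathsf v',\mathsf h')\big)=\rho_\theta(\mathsf h'\mid\mathsf v)\,\rho_\theta(\mathsf v'\mid\mathsf h')$.

Both kernels preserve $\rho_\theta$. Under the rule (1), however, their weights behave in opposite ways.

**Proposition 3.**

*(a) The random-layer dynamics is admissible and ergodic, with $\varsigma=0$. Hence $K^{-1}\sum_{k<K}Q_k\to1/n$ in $L^1$ as $\gamma\to0$ and $\gamma K\to\infty$. For fixed $t$ and $k=\lfloor t/\gamma\rfloor$,*
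$$
\frac{\hat Z_k}{Z_{\theta_k}}\to\exp\Big(-\frac1n\int_0^tI(\theta(s))\,ds\Big)\qquad\text{in }L^1,
$$
*where $\theta(s)$ is the gradient flow of $H$.*

*(b) For the sweep kernel, $\mathbb E\big[\,|W_k|\,(1-Q_k)\big]\to0$ as $\gamma\to0$ and $k\to\infty$.*

*Proof.* (a) Each layer update is reversible, so $r\equiv0$ and (K3) holds with $\phi=\alpha=\beta=0$. Condition (K1) follows from finiteness of $S$ and compactness of $\Theta$.

All two-step transition probabilities are bounded below, so the frozen chain mixes geometrically, uniformly in $\theta$. Over $\tau=\lceil\gamma^{-1/3}\rceil$ steps, the true and frozen path laws differ by at most $C\gamma\tau^2\to0$ in total variation. This proves (K2), and Proposition 1 applies.

With $\varsigma=0$ and $a(0)=0$, the solution of (7) is $a_i(t)=-n^{-1}\int_0^tI(\theta(s))\,ds$. Since $|A_k^i|\le C\gamma k$, bounded convergence gives the last claim.

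(b) Let $j(\mathsf v,\mathsf h)=\log\frac{\rho_\theta(\mathsf v,\mathsf h)}{\rho_\theta(\mathsf v)\rho_\theta(\mathsf h)}$. Substituting the kernel into the definition of $r$ gives $r(x,x')=j(\mathsf v',\mathsf h)-j(\mathsf v,\mathsf h')$. For three successive states, therefore,
$$
r(x,x')+r(x',x'')=\mathsf v'^{\top}W(\mathsf h-\mathsf h'')+(\mathsf v''-\mathsf v)^{\top}W\mathsf h'+(\text{a function of }x,x''). \tag{14}
$$

Fix $\epsilon\in(0,1)$ and a parameter with $|W_{\mu\nu}|\ge\epsilon$ for some $\mu,\nu$. Run one walker for $2B$ steps with this parameter frozen, and condition on its states at even times. Its log-weight increment is then a sum of $B$ independent terms of the form (14).

Call a term *active* if $\mathsf h-\mathsf h''$ is the $\nu$-th unit vector. Flipping $\mathsf v'_\mu$ changes an active term by at least $\epsilon$. All transition probabilities are bounded below, which has two consequences. First, each active term takes two values at distance at least $\epsilon$, each with probability bounded below. Second, at least $cB$ terms are active, except with probability exponentially small in $B$.

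By the Kolmogorov–Rogozin inequality [19, Chapter III], an independent sum containing $N$ such terms gives mass at most $C_\epsilon L/\sqrt N$ to any interval of length $L\ge1$. Frozen walkers are independent. Whatever the initial states and weights, two of the final log-weights are thus within $2L$ of each other with probability at most $C_\epsilon L/\sqrt B$.

Now couple the true process from time $k-2B$ with the process frozen at $\theta_{k-2B}$. With probability $1-O(\gamma B^2)$ their paths agree, and their log-weights then differ by $O(\gamma B^2)$. If all pairwise gaps between log-weights exceed $L$, then $1-Q_k\le2ne^{-L}$. Also $|W_k-W_{k-2B}|\le C\gamma B$. It follows that
$$
\limsup\ \mathbb E\big[\,|W_k|(1-Q_k)\big]\le\epsilon+Ce^{-L}+C_\epsilon L/\sqrt B .
$$
Let $B\to\infty$, then $L\to\infty$, then $\epsilon\to0$. ∎

Part (a) shows that the estimate of $Z$ remains biased even for a reversible kernel and infinitely slow training. The collapse in part (b) arises because (1) uses the same sweep order for the forward and backward moves.

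### 4.4 Separated modes

A main motivation for reweighting is to learn the masses of modes between which walkers cannot move [2]. In that situation, each mode can accumulate a different error in its partition function.

Let $S=S_1\sqcup S_2$ be finite, and let
$$
U_\theta=z\,\mathbf 1_{S_2}+\eta_1\cdot f_1+\eta_2\cdot f_2,\qquad\theta=(z,\eta_1,\eta_2),
$$
where the feature vector $f_j$ vanishes outside $S_j$. The data distribution is $\rho_{\theta_*}$, the features satisfy $\mathbb E_{\theta_*}f_j=0$, and $R(\theta)=\mathbb E_{\theta_*}U_\theta$. In this subsection $\theta$ is unconstrained. Put
$$
p=\rho_{\theta_*}(S_2),\qquad I_j=\mathbb E_{\theta_*}\big[|f_j|^2\mid S_j\big].
$$
For example, one can take $S_j=\{\pm1\}^{d_j}$, with the coordinates as features and $\eta_1=\eta_2=0$ at $\theta_*$. Then $I_j=d_j$.

The kernel is independent of $\gamma$, smooth in $\theta$ and reversible for $\rho_\theta$, with fixed support. It is irreducible and aperiodic on each mode, and does not connect the two modes.

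**Proposition 4.** *Suppose that $pn$ is an integer. Start at $\theta_0=\theta_*$, with exactly $pn$ walkers in $S_2$. As $\gamma\to0$, the parameters and weights at step $\lfloor t/\gamma\rfloor$ converge in probability, locally uniformly in $t$, to a deterministic path. Along this path $\eta_1,\eta_2$ are constant, and*
$$
\lim_{t\to\infty}\dot z(t)=\frac{I_1-I_2}{n+I_1/(1-p)+I_2/p},\qquad\sup_t\,nQ(t)\le1+\frac{(I_1-I_2)^2}{n^2\,p(1-p)} .
$$
*If $I_1\ne I_2$, the model probability of the mode with the smaller $I_j$ tends to zero exponentially in $t$.*

*Proof.* On a bounded time interval the iterates stay in a bounded set. Adding a confining penalty outside that set changes nothing there, so we may use the setting of Section 3. Take $S^i$ to be the mode of walker $i$. The argument of Proposition 3(a), applied within each mode, shows admissibility with $\varsigma=0$. The operator (4) then defines a smooth ordinary differential equation, and Lemma 1 gives convergence to its unique solution.

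Let $q(t)$ be the total weight in $S_2$. By symmetry and uniqueness, the weights within each mode remain equal. When $\eta_1,\eta_2$ have their true values, the conditional means of the features vanish, so $\bar g=(q-p,0,0)$. Thus $\eta_1,\eta_2$ stay fixed, and (4) reduces to
$$
\dot z=q-p,\qquad\frac d{dt}\log\frac q{1-q}=-(q-p)-\frac{I_2\,q}{pn}+\frac{I_1(1-q)}{(1-p)n},\qquad q(0)=p.
$$
The right side of the second equation is affine and decreasing in $q$. Its zero $q_\infty\in(0,1)$ satisfies
$$
q_\infty-p=\frac{I_1-I_2}{n+I_1/(1-p)+I_2/p}.
$$
Hence $q$ moves monotonically from $p$ to $q_\infty$, which gives the limit of $\dot z$. The bound on $Q$ follows from $nQ=1+(q-p)^2/(p(1-p))$. Finally, $\rho_\theta(S_2)/\rho_\theta(S_1)$ is a constant multiple of $e^{-z}$ along the path. ∎

Resampling triggered by the effective sample size does not detect this collapse. Fix any threshold below $1$ for the fraction $1/(nQ_k)$. For large $n$, the probability of crossing it during a given interval of $t$ tends to zero with $\gamma$.

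## 5 Discussion and Future Perspectives

In the regime studied here, the kernel affects the long-run weights only through its entropy production. Training supplies a restoring force proportional to the trace of the Fisher information, and the ratio of the two determines the entire law of the weights.

This stability has a cost, because the term that equalizes the weights also lowers their sum. By (10), the estimated cross-entropy $\log\hat Z_k+R(\theta_k)$ keeps decreasing linearly after the model has converged. By Proposition 4, a large effective sample size does not certify the masses of the modes. The feedback contributions to both drifts are of order $I/n$, so they are consistent with the infinite-population theory of [1, 2, 4]. They become significant after about $n/(\gamma I)$ steps.

Our results are asymptotic in the learning rate and give no convergence rates. They concern full-batch gradient descent, with mixing faster than learning, at least within each mode. Natural next steps are adaptive optimizers and populations that grow as $\gamma\to0$. Appendix A treats growing populations for the limiting diffusion.

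## Appendix A. Large populations in continuous time

We describe how the limiting diffusion approaches the value in (10) when $n$ is large. At every stage, feedback divides the time-averaged concentration of the weights by $1+\lambda$.

**Proposition 5.** *Let $a$ solve the second equation of (7), with $a(0)=0$ and constants $\varsigma>0$, $I\ge0$. Put $\lambda=I/\varsigma$ and $t_n=s\log n/\varsigma$, where $s>0$ is fixed. As $n\to\infty$,*
$$
\frac1{t_n}\int_0^{t_n}Q(t)\,dt\to\frac{(1-s^{-1/2})_+^2}{1+\lambda}\qquad\text{in probability.}
$$

*Proof.* We use the free energy of the Random Energy Model [20, Chapter 9], in the following form. If $b_1,\dots,b_N$ are independent normal variables with mean $-v$ and variance $2v$, and $v/\log N\to s$ as $N\to\infty$, then
$$
\frac1v\log\Big(\frac1N\sum_ie^{b_i}\Big)\to-(1-s^{-1/2})_+^2\qquad\text{in probability.} \tag{15}
$$

Write $a_i(t_n)=b_i-d_i$, where
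$$
b_i=-\varsigma t_n+\sqrt{2\varsigma}\,B_i(t_n),\qquad d_i=I\int_0^{t_n}w_i\,dt.
$$
Then $d_i\ge0$ and $\sum_id_i=It_n$. Let $F(t)=\log(n^{-1}\sum_ie^{a_i(t)})$. Since $d_i\ge0$, (15) gives an upper bound for $F(t_n)/(\varsigma t_n)$.

For the lower bound, fix $\ell$ disjoint groups of $\lfloor n/\ell\rfloor$ walkers. In at least one group, every $d_i$ is at most $It_n/\ell$. Hence, for large $n$,
$$
F(t_n)\ge\min_{\text{groups }G}\ \log\Big(\frac1{|G|}\sum_{i\in G}e^{b_i}\Big)-\frac{It_n}\ell-\log(2\ell).
$$
Apply (15) to each group and then let $\ell\to\infty$. We conclude that $F(t_n)/(\varsigma t_n)\to-(1-s^{-1/2})_+^2$ in probability.

By Itô's formula and (13), $F(t)+(\varsigma+I)\int_0^tQ$ is a martingale with quadratic variation at most $2\varsigma t$. Dividing its value at $t_n$ by $(\varsigma+I)t_n$ completes the proof. ∎
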